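\documentclass[11pt]{article}
\usepackage{a4wide,amsthm,amsmath,amssymb,url}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\title{On the approximability of price-induced minmax matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller posts one price per item. Buyers with a common budget then show up in the worst possible order, and each takes the one pair of items she wants, provided that it is unsold and affordable. The seller knows the pairs in advance and wants to guarantee as many sales as possible.

In graph terms, prices on the vertices delete the edges that are too expensive, and the seller obtains a minimum maximal matching of what remains. Giving the items away already achieves half of the optimum. D\"urr, Mari and Schmidt-Kraepelin asked how well optimal prices can be approximated in polynomial time. We show that beating $1/2$ by any constant is NP-hard under the unique games conjecture, of which a proof was announced in 2026. The hardness holds for bipartite graphs with a perfect matching, and in a strong form: even if some prices always sell a $1-\epsilon$ fraction of the items, it is hard to find prices that always sell a $1/2+\epsilon$ fraction. On the same class of graphs, a polynomial-time algorithm always sells strictly more than half of the items, and sells all of them whenever some prices guarantee this.
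\end{abstract}

\section{Introduction}

Consider a shop that owns one copy of each item in a set $V$ and must attach a price $p(v)\geq 0$ to every item before it opens. Each customer has budget $1$ and wants one specific pair of items. She buys the pair if both items are still on the shelf and together cost at most $1$. Otherwise she leaves with nothing. The shop knows which pairs are wanted, but not when the customers come, and it looks for prices that lead to many sales under every arrival order. This problem goes back to Correa et al.\ \cite{CCF} and was studied by D\"urr, Mari and Schmidt-Kraepelin \cite{DMS}.

The wanted pairs form a graph $G=(V,E)$. The prices \emph{keep} the edges in $E_p=\{uv\in E: p(u)+p(v)\leq 1\}$ and \emph{evict} the others. The possible outcomes are exactly the maximal matchings of $G_p=(V,E_p)$. We write $\nu(G)$ for the size of a maximum matching, and $\mu(G)$ for the size of a \emph{minmax} matching, that is, a smallest maximal one. The best that the seller can guarantee is
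\[
  \opt(G)=\max_p \mu(G_p), \qquad\text{and we have}\qquad \nu(G)/2\leq \mu(G)\leq\opt(G)\leq\nu(G).
\]
A \emph{$\rho$-approximation} is a polynomial-time algorithm that returns rational prices with $\mu(G_p)\geq\rho\cdot\opt(G)$. Setting all prices to zero is a $1/2$-approximation.

The subject of \cite{DMS} is the \emph{competitive ratio}, the infimum of $\opt(G)/\nu(G)$. That paper bounds it by $3/5$ using the Petersen graph. It also constructs prices with $\mu(G_p)>\nu(G)/2$, by a procedure that solves NP-hard subproblems. It closes by asking whether optimal prices can be found efficiently and, if not, how well they can be approximated. An upper bound on the competitive ratio cannot answer this question, since it says nothing about the graphs on which good prices do exist. Our results are the following.
\begin{itemize}
  \item In Section~\ref{sec:product}, we construct a fixed graph whose product with \emph{any} bipartite graph resists all prices. Whatever the seller does, an efficient adversary can leave almost half of the items unsold.
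  \item In Section~\ref{sec:upper}, we show that under the unique games conjecture there is no $\rho$-approximation for any constant $\rho>1/2$, unless $\mathrm{P}=\mathrm{NP}$. In fact, for every fixed $\epsilon\in(0,1/4)$, it is then NP-hard to reach $(1/2+\epsilon)\nu(G)$ on bipartite graphs that have a perfect matching and satisfy $\opt(G)\geq(1-\epsilon)\nu(G)$.
  \item In Section~\ref{sec:lower}, we compute in polynomial time prices with $\mu(G_p)>\nu(G)/2$, for every graph with an edge. They are optimal if $G$ is bipartite, has a perfect matching and satisfies $\opt(G)=\nu(G)$.
\end{itemize}
A proof of the unique games conjecture \cite{Khot} is given in the recent preprint \cite{OpenAI}. By that proof, the assumption in the second item can be dropped. We keep it in our statements to show where it is used.

\subsection*{Related Work}

\paragraph{Posted-price Mechanisms}
Feldman, Gravin and Lucier \cite{FGL} analyzed static item prices for buyers with random valuations. Correa et al.\ \cite{CCF} obtained a $1/(d+1)$ fraction of the optimal welfare for bundles of size at most $d$, and bounded the competitive ratio of our problem by $2/3$. In the related max-min greedy matching problem, the seller ranks the items and every buyer takes her highest-ranked available neighbor. There, Eden, Feige and Feldman \cite{EFF} beat $1/2$ by a constant in polynomial time on graphs with a perfect matching. We know of no earlier hardness result for finding prices in our model.

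\paragraph{Minmax Matchings}
Computing $\mu(G)$ is NP-hard \cite{YG}. Under the unique games conjecture it is hard to approximate within any constant below $2$ \cite{DLM}, and under stronger conjectures the same holds for bipartite graphs \cite{DMM}. These results concern the task of the adversary. They show that given prices are hard to evaluate, but leave open whether good prices can be found. In our reduction the adversary runs in polynomial time, and the difficulty lies with the seller.

\paragraph{Techniques}
We reduce from directed feedback vertex set, in the form proved hard by Svensson \cite{Svensson}; see also \cite{GL}. The link between acyclic sets and keepable matchings comes from the alternating walks of \cite{DMS} and from uniquely restricted matchings \cite{GHL}. Our fixed graph is a many-valued relative of the biased long code \cite{DS,KR}, whose coordinate vertex covers are also used in \cite{DLM}. The fractional vertex cover of minimum norm is closely related to the matching skeleton of \cite{GKK}. The spectral concentration of monotone functions is due to Bshouty and Tamon \cite{BT}. The idea of rounding an order to few levels by small-set expansion comes from Guruswami, Manokaran and Raghavendra \cite{GMR}. They need to preserve the fraction of satisfied constraints, whereas we need to preserve the maximality of a matching, which takes a different argument.

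\section{Product graphs}\label{sec:product}

Let $m\geq2$ be a power of two, let $k\geq1$, and put $\Omega=[m]^k$, where $[m]=\{1,\dots,m\}$. Two points $x,y\in\Omega$ are \emph{compatible} if
\[
  x_j+y_j\leq m+4\qquad\text{for all } j\in[k].
\]
Every $x$ is compatible with its \emph{reflection} $\bar x$, given by $\bar x_j=m+1-x_j$. Let $\Gamma$ be the graph of compatible pairs, loops included. For a bipartite graph $H$, the product $F=H\times\Gamma$ has the vertex set $V(H)\times\Omega$. It joins $(u,x)$ to $(v,y)$ if $uv\in E(H)$ and $x,y$ are compatible. The graph $F$ is bipartite, and we denote its number of vertices by $N$. The set $\{u\}\times\Omega$ is the \emph{cloud} of $u$.

\begin{proposition}\label{prop:product}
For every $\epsilon>0$ there are $m$ and $k$ such that, for every bipartite graph $H$ and all prices $p$ on $F=H\times\Gamma$, the graph $F_p$ has a maximal matching with at most $(1/4+\epsilon)N$ edges. For rational prices, such a matching can be found in polynomial time.
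\end{proposition}

It is essential that $m$ and $k$ do not depend on $H$. The idea is that every coordinate $i$ provides vertex covers, consisting of the vertices with small $x_i$, and the adversary tries to match the vertices of such a cover with each other. If a cloud carries only a few different prices, then these prices cannot be adapted to most coordinates (Lemma~\ref{lem:few}). The slack in the definition of compatibility makes additional prices nearly useless (Lemma~\ref{lem:round}).

\medskip

We need some notation from Fourier analysis, see \cite{OD}. Norms and inner products refer to the uniform distribution. Let $P$ be the random walk on $[m]$ that moves to each existing neighbor $s\pm1$ of the current point $s$ with probability $1/4$, and otherwise stays. The matrix $P$ is symmetric, it commutes with reflection, and its eigenvalues lie in $[0,1]$. Its second largest eigenvalue $\lambda$ satisfies $0<\lambda<1$. Let $\phi_0=1,\phi_1,\dots,\phi_{m-1}$ be an orthonormal eigenbasis. The products $\phi_\sigma(x)=\prod_j\phi_{\sigma_j}(x_j)$ form an orthonormal basis of the functions on $\Omega$, and we write $f=\sum_\sigma\hat f(\sigma)\phi_\sigma$. The \emph{degree} $|\sigma|$ is the number of nonzero entries of $\sigma$.

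For $f:\Omega\to\{0,1\}$ and $i\in[k]$, let $\beta_i(f)$ be the maximum of $\Ex[fgh]$ over all $g$ and $h$ of the following kind. The function $g:\Omega\to\{0,1\}$ is nondecreasing in every coordinate and does not depend on $x_i$. The function $h:\Omega\to[-1,1]$ depends only on $x_i$ and has mean zero.

\begin{lemma}\label{lem:monotone}
Every $f:\Omega\to\{0,1\}$ satisfies $\frac1k\sum_{i}\beta_i(f)\leq 3k^{-1/8}$.
\end{lemma}
\begin{proof}
Fix $i$, and let $g,h$ be as above. On a line of $\Omega$ in direction $j$, the function $g$ is the indicator of the top $\xi m$ values, for some $\xi\in[0,1]$. On this line it has variance $\xi(1-\xi)$, and its covariance with $x_j$ is $\xi(1-\xi)m/2$. We average over the lines, sum over $j$, and apply Cauchy--Schwarz:
\[
 \sum_\sigma|\sigma|\,\hat g(\sigma)^2=\sum_j\Ex\big[\mathrm{Var}_{x_j}\,g\big]
 =\frac2m\,\Ex\Big[g\cdot\sum_j\Big(x_j-\frac{m+1}2\Big)\Big]\leq\sqrt k .
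\]
Let $d=\lceil k^{3/4}\rceil$ and write $g=g_1+g_2$, where $g_1$ collects the terms of degree less than $d$. Then $|\Ex[fg_2h]|\leq\|g_2\|_2\leq(\sqrt k/d)^{1/2}\leq k^{-1/8}$. The function $g_1h$ has norm at most $1$, and it is a combination of functions $\phi_\sigma$ with $\sigma_i\neq0$ and $|\sigma|\leq d$. Hence
\[
 \beta_i(f)\leq k^{-1/8}+\sqrt{z_i},\qquad\text{where } z_i=\sum_{\sigma_i\neq0,\ |\sigma|\leq d}\hat f(\sigma)^2 .
\]
Since $\sum_i z_i\leq d$, the average of $\sqrt{z_i}$ is at most $\sqrt{d/k}\leq 2k^{-1/8}$.
\end{proof}

Prices can leave some parts of the graph unbalanced, so the right threshold for $x_i$ varies from vertex to vertex. A quadratic program selects it.

\begin{lemma}\label{lem:few}
If $p$ takes at most $q$ values on each cloud, then $F_p$ has a maximal matching with at most $\big(1/4+2/m+3qmk^{-1/8}\big)N$ edges. For rational prices it can be found in polynomial time.
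\end{lemma}
\begin{proof}
Let $c\in\mathbb R^{V(F)}$ minimize $\frac12\sum_a c(a)^2$ subject to $c(a)+c(b)\geq1$ for all edges $ab$ of $F_p$. By the Karush--Kuhn--Tucker conditions, there are weights $w_e\geq0$ on these edges such that
\[
 c(a)=\sum_{e\ni a}w_e\quad\text{for all }a,\qquad\text{and}\qquad c(a)+c(b)=1\quad\text{whenever }w_{ab}>0 .
\]
In particular $c\geq0$. As the constant vector $1/2$ is feasible,
\begin{equation}\label{eq:weight}
 \sum_e w_e=\sum_{ab}w_{ab}\big(c(a)+c(b)\big)=\sum_a c(a)^2\leq N/4 .
\end{equation}
Define
\[
 t(a)=\min\{m,\lfloor mc(a)\rfloor+2\}\qquad\text{and}\qquad C_i=\{a=(u,x): x_i\leq t(a)\}.
\]
Each $C_i$ is a vertex cover of $F_p$. Indeed, if both ends $a=(u,x)$ and $b=(v,y)$ of an edge were outside $C_i$, we would have $x_i+y_i>mc(a)+2+mc(b)+2\geq m+4$.

Partition every cloud into \emph{classes} according to the pair $(p(a),t(a))$. A cloud has at most $qm$ classes. Let $f_Z:\Omega\to\{0,1\}$ be the indicator of the class $Z$ within its cloud. By Lemma~\ref{lem:monotone}, there is a coordinate $i$ with
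\begin{equation}\label{eq:coordinate}
 m^k\sum_Z\beta_i(f_Z)\leq 3qmk^{-1/8}N .
\end{equation}

We bound the size of an arbitrary independent set $I$ of $F_p[C_i]$. Let $I'$ be the set of all vertices $a=(u,x)$ of $F$ that have a \emph{witness}, meaning a vertex $(u,x')\in I$ in the class of $a$ with $x'_j\leq x_j$ for all $j\neq i$. Clearly $I\subseteq I'\cap C_i$.

No edge $ab$ with $w_{ab}>0$ has both ends in $I'$. Otherwise, let $(u,x')$ and $(v,y')$ be witnesses of $a$ and $b$. For $j\neq i$ we have $x'_j+y'_j\leq m+4$, because $ab$ is an edge. Since the witnesses lie in $C_i$, we also have
\[
 x'_i+y'_i\leq t(a)+t(b)\leq m\big(c(a)+c(b)\big)+4=m+4 .
\]
The witnesses have the same prices as $a$ and $b$, so they are adjacent in $F_p$, a contradiction. It follows from \eqref{eq:weight} that $\sum_{a\in I'}c(a)\leq\sum_e w_e\leq N/4$.

Consider a class $Z$, and let $t$ be the common value of $t(a)$ on it. The set $I'\cap Z$ has the indicator $f_Zg$, where $g$ is Boolean, nondecreasing and independent of $x_i$. With $h(x)=\one[x_i\leq t]-t/m$ we obtain
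\[
 |I\cap Z|\leq|I'\cap Z\cap C_i|=\frac tm\,|I'\cap Z|+m^k\,\Ex[f_Zgh]\leq\sum_{a\in I'\cap Z}\Big(c(a)+\frac2m\Big)+m^k\beta_i(f_Z).
\]
Summing over the classes and using \eqref{eq:coordinate} gives $|I|\leq(1/4+2/m+3qmk^{-1/8})N$.

Now take a maximum matching $M$ of $F_p[C_i]$ and extend it to a maximal matching of $F_p$. Every added edge uses one of the $|C_i|-2|M|$ free vertices of the cover, so the result has at most $|C_i|-|M|$ edges. By K\H{o}nig's theorem, this number is the size of a largest independent set of $F_p[C_i]$, which we have just bounded.

Convex quadratic programs can be solved exactly in polynomial time \cite{KTK}. So we can compute $c$, try every coordinate $i$, and return the smallest matching obtained.
\end{proof}

We turn to arbitrary prices. Let $q$ divide $m^k$. Sort each cloud by nondecreasing price and cut it into $q$ consecutive \emph{levels} of equal size. Let $p^+(a)$ be the largest price in the level of $a$. Then $F_{p^+}$ is a subgraph of $F_p$. Moreover,
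\begin{equation}\label{eq:levels}
 p^+(a')\leq p(a)\qquad\text{whenever $a'$ lies in a lower level of the same cloud as $a$.}
\end{equation}

\begin{lemma}\label{lem:round}
For every $\delta>0$ and every $m$ there is a power $q$ of $m$ such that the following holds for all $k\geq\log_m q$, all $H$ and all $p$. If $I$ is an independent set of $F_{p^+}$, then $\nu(F_p[I])<\delta N$.
\end{lemma}
\begin{proof}
Set $\eta=(1-\lambda)/20$, $T=\lceil\eta^{-4}\delta^{-2}\rceil$, and $\theta_\tau=(1-\lambda)^\tau$ for $\tau\geq0$. Choose first an integer $d$ and then a power $q$ of $m$ so large that
\begin{equation}\label{eq:q}
 (1-\theta_T)^d+m^{2d}q^{-1/2}\leq\eta^3\delta^2 .
\end{equation}
Suppose that $F_p[I]$ has a matching $M$ with at least $\delta N$ edges. Let $W$ be the set of its endpoints, so that $|W|>\delta N$.

A set $R\subseteq[k]$ splits every cloud into \emph{cells}, where two vertices share a cell if they agree on all coordinates outside $R$. Let $J_R$ be the operator that averages a function over each cell. Let $P_R$ be the operator that applies $P$ independently to each coordinate in $R$; it also acts cell by cell. For $a\in W$, let $Q$ be its cell and $\gamma=|W\cap Q|/|Q|$. Let $B(a)$ be the set of vertices of $W\cap Q$ in a lower level than $a$. We call $a$ \emph{good} for $R$ if
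\begin{itemize}
 \item[(i)] the average of $|P_R\one_W-\gamma|$ over $Q$ is at most $\eta\gamma$, and
 \item[(ii)] $|B(a)|\geq(1/2-4\eta)\,|W\cap Q|$.
\end{itemize}
We show that no edge of $M$ has two good ends, and then that for some $R$ more than half of $W$ is good. This is a contradiction.

\medskip
\emph{No edge of $M$ has two good ends.}
Suppose that $ab\in M$ has, and let $\gamma_a,\gamma_b$ be the densities of $W$ in the two cells. Identify the cell of $a$ with $[m]^R$ through the coordinates in $R$, and the cell of $b$ through the reflected coordinates in $R$. Let $X,Y\subseteq[m]^R$ be the images of $B(a)$ and $B(b)$.

Assume that a point of $X$ and a point of $Y$ differ by at most $3$ in every coordinate. The corresponding vertices $a'\in B(a)$ and $b'\in B(b)$ then satisfy the compatibility condition on $R$. They also satisfy it outside $R$, where they agree with $a$ and $b$. By \eqref{eq:levels} we have $p^+(a')+p^+(b')\leq p(a)+p(b)\leq1$. So $a'b'$ is an edge of $F_{p^+}$ inside $I$, which is impossible. Consequently $\langle\one_X,P_R^3\one_Y\rangle=0$. Put
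\[
 g=\min\{1,P_R\one_X/\gamma_a\}\qquad\text{and}\qquad h=\min\{1,P_R\one_Y/\gamma_b\}.
\]
Since $P_R$ is symmetric and everything is nonnegative, $\langle g,P_Rh\rangle=0$.

By (ii), the mean of $P_R\one_X/\gamma_a$ is at least $1/2-4\eta$. We have $P_R\one_X\leq P_R\one_W$ on the cell, so by (i) the truncation at $1$ lowers this mean by at most $\eta$. Thus $\xi=\Ex g$ satisfies
\[
 \xi\geq\frac12-5\eta=\frac{1+\lambda}4>\frac\lambda{1+\lambda},\qquad\text{that is,}\qquad \xi>\lambda(1-\xi).
\]
The same holds for $\zeta=\Ex h$. The functions $g$ and $h$ take values in $[0,1]$, so their variances are at most $\xi(1-\xi)$ and $\zeta(1-\zeta)$. On functions of mean zero on $[m]^R$, the operator $P_R$ has norm at most $\lambda$. Therefore
\[
 \langle g,P_Rh\rangle\geq\xi\zeta-\lambda\sqrt{\xi(1-\xi)\,\zeta(1-\zeta)}>0,
\]
a contradiction.

\medskip
\emph{A random choice of $R$.}
Draw $\tau$ uniformly from $\{0,\dots,T-1\}$, and put each coordinate into $R$ independently with probability $\theta_\tau$. Let $\Delta_R=\|P_R\one_W-J_R\one_W\|_2$, with the norm taken over $V(F)$. For a vertex $a$ of $F$, let $s_R(a)$ be the fraction of its cell that lies in the same level as $a$. Let $\bar s_R$ be the average of $s_R$ over $V(F)$. We claim that
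\begin{equation}\label{eq:random}
 \Ex_R[\Delta_R]\leq\eta^2\delta\qquad\text{and}\qquad\Ex_R[\bar s_R]\leq\eta^3\delta^2 .
\end{equation}

Suppose that $\sigma$ has $r$ nonzero entries in $R$. Then $P_R-J_R$ multiplies $\phi_\sigma$ by a number whose square is at most $\lambda^r-\one[r=0]$. For fixed $\tau$, this bound has expectation $(1-\theta_{\tau+1})^{|\sigma|}-(1-\theta_\tau)^{|\sigma|}$. The sum over $\tau$ telescopes and is at most $1$. Parseval's identity in each cloud gives $\Ex_R[\Delta_R^2]\leq1/T$, which proves the first inequality.

For the second one, let $f$ be the indicator of a level within its cloud, and let $f_1$ be its part of degree at most $d$. Bonami's lemma \cite[Chapter~9]{OD} states that a polynomial of degree $\ell$ in independent uniform bits has $4$-norm at most $3^{\ell/2}$ times its $2$-norm. Writing each coordinate with $\log_2m$ bits, we get $\|f_1\|_4\leq m^d\|f_1\|_2$. By H\"older's inequality,
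\[
 \|f_1\|_2^2=\langle f,f_1\rangle\leq\|f\|_{4/3}\|f_1\|_4\leq q^{-3/4}m^d\|f_1\|_2 ,
\]
and so $\|f_1\|_2^2\leq m^{2d}q^{-3/2}$. Since $\theta_\tau\geq\theta_T$, it follows that
\[
 \Ex_R\langle f,J_Rf\rangle\leq\sum_\sigma(1-\theta_T)^{|\sigma|}\hat f(\sigma)^2\leq m^{2d}q^{-3/2}+(1-\theta_T)^d/q .
\]
The average of $s_R$ over a cloud is the sum of $\langle f,J_Rf\rangle$ over its $q$ levels. Hence \eqref{eq:q} gives the second inequality.

\medskip
\emph{Counting the vertices that are not good.}
Each such vertex $a\in W$ falls into one of four groups.
\begin{itemize}
 \item Its cell $Q$ violates (i). Then $|W\cap Q|\leq\eta^{-1}\sum_{b\in Q}|(P_R\one_W-J_R\one_W)(b)|$. By Cauchy--Schwarz, this group has at most $N\Delta_R/\eta$ vertices.
 \item Its cell has $\gamma\leq\eta\delta$. This group has at most $\eta\delta N$ vertices.
 \item We have $s_R(a)>\eta^2\delta$. By Markov's inequality, this group has at most $N\bar s_R/(\eta^2\delta)$ vertices.
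 \item None of the above holds. Then $a$ violates (ii), and at most $\eta^2\delta|Q|\leq\eta|W\cap Q|$ vertices of its cell share its level. When $W\cap Q$ is sorted by level, the position of $a$ is therefore less than $(1/2-3\eta)|W\cap Q|$. This group has at most $(1/2-3\eta)|W|$ vertices.
\end{itemize}
By \eqref{eq:random}, the expected total is at most $3\eta\delta N+(1/2-3\eta)|W|<|W|/2$. So for some $R$, more than half of $W$ is good.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
Choose a power of two $m\geq\max\{2,6/\epsilon\}$. Take $q$ from Lemma~\ref{lem:round} with $\delta=\epsilon/3$, and then choose $k\geq\log_mq$ with $3qmk^{-1/8}\leq\epsilon/3$. Lemma~\ref{lem:few}, applied to $p^+$, gives a maximal matching of $F_{p^+}$ with at most $(1/4+2\epsilon/3)N$ edges. Its unmatched vertices are independent in $F_{p^+}$. By Lemma~\ref{lem:round}, extending it greedily to a maximal matching of $F_p$ adds fewer than $\epsilon N/3$ edges.
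\end{proof}

If $H$ is a single edge, then $F$ has a perfect matching, formed by the pairs $x,\bar x$. As a by-product, the competitive ratio equals $1/2$, even for bipartite graphs. The reduction below needs the proposition for arbitrary $H$.

\section{Upper bound}\label{sec:upper}

In this section we show that the approximation ratio $1/2$ cannot be improved. A set of vertices of a digraph is \emph{acyclic} if it induces no directed cycle. The following statement is the only place where the unique games conjecture enters. It is the feedback vertex set part of \cite[Theorem~1.1]{Svensson}, applied with many parts and a small error.

\begin{lemma}[Svensson]\label{lem:svensson}
Assume the unique games conjecture. For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish the following two cases for a digraph $D$ with vertex set $U$.
\begin{itemize}
 \item Yes: some acyclic set has at least $(1-\delta)|U|$ vertices.
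 \item No: every acyclic set has fewer than $\delta|U|$ vertices.
\end{itemize}
\end{lemma}

Since prices are hard to evaluate, hardness of estimating $\opt(G)$ does not by itself imply hardness of finding good prices. We prove both.

\begin{theorem}\label{thm:main}
Assume the unique games conjecture, and fix $\epsilon\in(0,1/4)$. The following statements hold for the class of bipartite graphs with a perfect matching.
\begin{itemize}
 \item[(a)] It is NP-hard to distinguish $\opt(G)\geq(1-\epsilon)\nu(G)$ from $\opt(G)<(1/2+\epsilon)\nu(G)$.
 \item[(b)] Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every $G$ with $\opt(G)\geq(1-\epsilon)\nu(G)$, prices with $\mu(G_p)\geq(1/2+\epsilon)\nu(G)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $D$ be an instance of Lemma~\ref{lem:svensson} with $\delta=\epsilon/2$. Let $H$ be the bipartite graph with two vertices $u^+,u^-$ for every $u\in U$, and an edge $u^+v^-$ for every arc $(u,v)$. Take $m$ and $k$ from Proposition~\ref{prop:product}, applied with $\epsilon/4$. We obtain $G$ from $F=H\times\Gamma$ by adding the edges
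\[
 e_{u,x}=(u^+,x)(u^-,\bar x)\qquad\text{for all }u\in U,\ x\in\Omega .
\]
They form a perfect matching, so $\nu(G)=N/2=|U|m^k$. The graph $G$ is bipartite, and it has polynomial size because $m$ and $k$ are constants.

Consider first a Yes instance. Let $S$ be an acyclic set with $|S|\geq(1-\delta)|U|$. Choose $\pi:S\to(0,1)$ with $\pi(u)<\pi(v)$ for every arc $(u,v)$ inside $S$. For $u\in S$, give the price $1-\pi(u)$ to the whole cloud of $u^+$, and the price $\pi(u)$ to the whole cloud of $u^-$. Give the price $2$ to all other vertices. An edge of $F$ that comes from an arc $(u,v)$ inside $S$ costs $1-\pi(u)+\pi(v)>1$. Hence the kept edges are exactly the edges $e_{u,x}$ with $u\in S$. They form a matching, so $\opt(G)\geq|S|m^k\geq(1-\epsilon)\nu(G)$.

Now consider a No instance and arbitrary prices $p$. Proposition~\ref{prop:product} gives a maximal matching $M$ of $F_p$ with $|M|\leq(1/2+\epsilon/2)\nu(G)$. Let $I$ be its set of unmatched vertices. All edges of $G_p[I]$ are of the form $e_{u,x}$, so adding them to $M$ gives a maximal matching $M'$ of $G_p$. For $x\in\Omega$, let $S_x$ be the set of those $u$ for which $e_{u,x}$ is added.

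We claim that $S_x$ is acyclic. Let $(u,v)$ be an arc inside $S_x$. Since $x$ and $\bar x$ are compatible, $(u^+,x)(v^-,\bar x)$ is an edge of $F$. Both of its ends lie in $I$, so it is evicted, while $e_{u,x}$ is kept. This means that
\[
 p(u^+,x)+p(v^-,\bar x)>1\geq p(u^+,x)+p(u^-,\bar x).
\]
Thus $u\mapsto p(u^-,\bar x)$ increases strictly along every arc inside $S_x$, which proves the claim. It follows that $|S_x|<\delta|U|$ for all $x$, and so
\[
 \mu(G_p)\leq|M'|<(1/2+\epsilon/2)\nu(G)+\delta|U|m^k=(1/2+\epsilon)\nu(G).
\]
This proves (a).

For (b), suppose that such an algorithm exists. Given $D$, run it on $G$, and answer No if it does not return prices within its time bound. Otherwise construct $M'$ from these prices as above, which takes polynomial time by Proposition~\ref{prop:product}. On a Yes instance we have $|M'|\geq\mu(G_p)\geq(1/2+\epsilon)\nu(G)$. On a No instance we have $|M'|<(1/2+\epsilon)\nu(G)$. So the size of $M'$ decides an NP-hard problem.
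\end{proof}

For any $\rho>1/2$, a small enough $\epsilon$ satisfies $\rho(1-\epsilon)\geq1/2+\epsilon$. Part (b) therefore determines the approximability of the problem.

\begin{corollary}
Assume the unique games conjecture and $\mathrm P\neq\mathrm{NP}$. Then there is no $\rho$-approximation for any constant $\rho>1/2$, even on bipartite graphs with a perfect matching.
\end{corollary}

\section{Lower bound}\label{sec:lower}

A single algorithm shows that Theorem~\ref{thm:main}(b) needs slack on both sides: it beats $\nu(G)/2$ strictly, and it handles the promise $\opt(G)=\nu(G)$. It also answers the question in \cite[Section~4]{DMS} of whether prices that beat $\nu(G)/2$ can be computed efficiently.

\begin{proposition}
For every graph $G$ with at least one edge, prices with $\mu(G_p)>\nu(G)/2$ can be computed in polynomial time. If $G$ is bipartite, has a perfect matching and satisfies $\opt(G)=\nu(G)$, then these prices achieve $\mu(G_p)=\nu(G)$.
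\end{proposition}
\begin{proof}
Fix a maximum matching $M^*$, let $V'$ be its vertex set, and give the price $2$ to all other vertices. Let $\mathcal P\subseteq[0,1]^{V'}$ be the polytope of prices under which every edge of $G[V']$ costs at least $1$ and every edge of $M^*$ costs exactly $1$. It contains the constant vector $1/2$. For each edge of $G[V']$, use linear programming to find a point of $\mathcal P$ that maximizes its cost. Let $p$ be the average of these points. Then $p$ keeps exactly the edges of $G[V']$ that cost $1$ at every point of $\mathcal P$.

Suppose that $G_p$ has a maximal matching $M$ with $|M|\leq|M^*|/2$, and let $\chi$ be the indicator vector of its vertices. These vertices meet every kept edge. By counting, they meet every edge of $M^*$ exactly once. Hence $(1-t)p+t\chi\in\mathcal P$ for small $t>0$. At this point the edges of $M$ cost $1+t$, although $p$ keeps them. As $M$ is nonempty, this is a contradiction.

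For the second claim, let $p^*$ be prices for which every maximal matching of $G_{p^*}$ is perfect. By a theorem of Sumner \cite{Sumner}, a connected bipartite graph whose maximal matchings are all perfect is a balanced complete bipartite graph. So every component of $G_{p^*}$ has this form. In each component, raise the prices on one side to their maximum $r$, and those on the other side to $1-r$. This does not change $E_{p^*}$, and now all kept edges cost exactly $1$.

Under $p^*$, and also under $p$, every edge costs at least $1$ and the prices sum to $\nu(G)$. So under both, every edge of every perfect matching costs exactly $1$. In particular $p^*\in\mathcal P$, which gives $E_p\subseteq E_{p^*}$. Conversely, every edge of $E_{p^*}$ lies in a perfect matching, which gives $E_{p^*}\subseteq E_p$. Thus $G_p=G_{p^*}$.
\end{proof}

\section{Final remarks}

Under the unique games conjecture and $\mathrm P\neq\mathrm{NP}$, no efficient pricing algorithm has a better constant approximation ratio than the one that gives all items away. The obstacle is the search for good prices: in the Yes instances of our reduction, the right prices sell almost everything and make the arrival order irrelevant. Since each sale at these prices earns exactly $1$, and no sale can earn more, Theorem~\ref{thm:main} also holds when the objective is worst-case revenue.

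Several questions remain. Deciding whether $\opt(G)$ reaches a given value lies in $\Sigma_2^p$, as one can guess the kept edges and then quantify over all maximal matchings. Is the problem complete for this class? Our instances have large degrees, and we do not know the best approximation ratio for planar graphs or as a function of the maximum degree. Finally, for bipartite graphs with a perfect matching, Theorem~\ref{thm:main} rules out every constant approximation of the loss $\nu(G)-\opt(G)$, under the same assumptions. Can the loss be approximated within a polylogarithmic factor, as is the case for directed feedback vertex set?

\begin{thebibliography}{CCF+22}

\bibitem[BT96]{BT} N.~H. Bshouty and C.~Tamon. On the Fourier spectrum of monotone functions. \emph{Journal of the ACM} 43(4), 1996.

\bibitem[CCF+22]{CCF} J.~Correa, A.~Cristi, A.~Fielbaum, T.~Pollner and S.~M. Weinberg. Optimal item pricing in online combinatorial auctions. \emph{IPCO}, 2022.

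\bibitem[DLM19]{DLM} S.~Dudycz, M.~Lewandowski and J.~Marcinkowski. Tight approximation ratio for minimum maximal matching. \emph{IPCO}, 2019.

\bibitem[DMM21]{DMM} S.~Dudycz, P.~Manurangsi and J.~Marcinkowski. Tight inapproximability of minimum maximal matching on bipartite graphs and related problems. \emph{WAOA}, 2021.

\bibitem[DMS23]{DMS} C.~D\"urr, M.~Mari and U.~Schmidt-Kraepelin. On price-induced minmax matchings. arXiv:2302.11902, 2023.

\bibitem[DS05]{DS} I.~Dinur and S.~Safra. On the hardness of approximating minimum vertex cover. \emph{Annals of Mathematics} 162(1), 2005.

\bibitem[EFF22]{EFF} A.~Eden, U.~Feige and M.~Feldman. Max-min greedy matching. \emph{Theory of Computing} 18(6), 2022.

\bibitem[FGL15]{FGL} M.~Feldman, N.~Gravin and B.~Lucier. Combinatorial auctions via posted prices. \emph{SODA}, 2015.

\bibitem[GHL01]{GHL} M.~C. Golumbic, T.~Hirst and M.~Lewenstein. Uniquely restricted matchings. \emph{Algorithmica} 31(2), 2001.

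\bibitem[GKK12]{GKK} A.~Goel, M.~Kapralov and S.~Khanna. On the communication and streaming complexity of maximum bipartite matching. \emph{SODA}, 2012.

\bibitem[GL16]{GL} V.~Guruswami and E.~Lee. Simple proof of hardness of feedback vertex set. \emph{Theory of Computing} 12(6), 2016.

\bibitem[GMR08]{GMR} V.~Guruswami, R.~Manokaran and P.~Raghavendra. Beating the random ordering is hard: inapproximability of maximum acyclic subgraph. \emph{FOCS}, 2008.

\bibitem[Kho02]{Khot} S.~Khot. On the power of unique 2-prover 1-round games. \emph{STOC}, 2002.

\bibitem[KR08]{KR} S.~Khot and O.~Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. \emph{Journal of Computer and System Sciences} 74(3), 2008.

\bibitem[KTK80]{KTK} M.~K. Kozlov, S.~P. Tarasov and L.~G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Computational Mathematics and Mathematical Physics} 20(5), 1980.

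\bibitem[O'D14]{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Ope26]{OpenAI} OpenAI. The Unique Games Theorem. Preprint, September 2026. \url{https://github.com/openai/math}.

\bibitem[Sum79]{Sumner} D.~P. Sumner. Randomly matchable graphs. \emph{Journal of Graph Theory} 3(2), 1979.

\bibitem[Sve13]{Svensson} O.~Svensson. Hardness of vertex deletion and project scheduling. \emph{Theory of Computing} 9(24), 2013. Theorem numbering as in arXiv:1206.3408.

\bibitem[YG80]{YG} M.~Yannakakis and F.~Gavril. Edge dominating sets in graphs. \emph{SIAM Journal on Applied Mathematics} 38(3), 1980.

\end{thebibliography}

\end{document}
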